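# When Does a Frozen Hidden Layer Remember Its Task? Minimax Limits of Mean-field Fine-tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field model of fine-tuning of Aminian, Szpruch and Cohen, a one-hidden-layer network is trained on $n_s$ source samples, its output weights are discarded, and the law of its hidden weights is passed to a learner with $n_t$ target samples. The reported excess risk is $O(n_s^{-1/2}+n_t^{-1/2})$. We determine how far an arbitrary second stage can improve this rate, for identical tasks and quadratic loss. At any fixed width, and with enough source data, no method beats $n_t^{-1/2}$, the rate of learning from scratch. At infinite width, with output weights $\pm1$, the minimax rate is exactly $n_s^{-1/2}+n_t^{-1}$. Both statements hold for ReLU, tanh, sigmoid and Heaviside activations. For Heaviside networks we find the critical width up to a constant factor: when $n_s\ge n_t^2$, error $O(1/n_t)$ is attainable with probability $0.9$ if and only if the width is at least of order $n_sn_t$. In particular, more source data from the target task itself can make the best possible fine-tuning polynomially worse.

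## 1 Introduction

A common way to reuse a trained network is to keep its hidden layer and replace its output layer, or head. Aminian et al. (2024) formulate this in the mean-field regime. Pre-training minimizes a Kullback–Leibler (KL) regularized risk over parameter measures. Fine-tuning keeps the hidden-weight marginal of the minimizer and fits a new measure on output weights. For similar tasks they report an excess risk of order $n_s^{-1/2}+n_t^{-1/2}$.

This is no better than the rate $n_t^{-1/2}$ that they obtain without source data, even when the two tasks coincide. The cause could be the analysis, the second-stage algorithm, or a loss of information when the head is removed.

We separate these possibilities by treating the frozen layer as a statistical observation. The learner receives $N$ hidden weights drawn from the pre-trained marginal and may use them in any way. Pre-training tilts the prior by a potential $g$, and the marginal depends only on $|g|$. We construct tasks for which everything learned is stored in the sign of $g$. Noise in the source sample leaks this sign into the marginal, but the leak shrinks as the source sample grows.

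We prove the following.

- For all four activations named by Aminian et al. (2024), the term $n_t^{-1/2}$ cannot be improved at fixed width. For Heaviside networks this holds up to width of order $n_s/n_t$ (Theorem 1).
- At infinite width, with output weights $\pm1$, this term can be improved to $n_t^{-1}$ and no further (Theorem 4).
- For Heaviside networks with output weights $\pm1$, width of order $n_sn_t$ is necessary and sufficient for the rate $n_t^{-1}$ at fixed confidence. A regression with two parameters attains it (Theorems 2 and 3).

## 2 Preliminaries

**Notation:** The constants $c,C>0$ depend only on the activation and on the prior of the output weight. They may change between lines, and never depend on the dimension. We write $A\asymp B$ if $cB\le A\le CB$. For functions of the input, $\|\cdot\|_P$ is the $L^2(P)$ norm. For functions of the hidden weight, $\|\cdot\|_p$ is the $L^p$ norm under the prior.

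### 2.1 Problem formulation

Inputs lie in the unit ball of $\mathbb R^q$. A probability measure $m$ on pairs $(a,w)\in[-1,1]\times\mathbb R^q$ defines a network, a loss and a risk:
$$f_m(x)=\int a\,\varphi(w\cdot x)\,\mathrm dm,\qquad \ell(m,(x,y))=(y-f_m(x))^2,\qquad \mathrm R(m,\nu)=\int\ell(m,z)\,\nu(\mathrm dz).$$

**Assumption 1.** The activation $\varphi$ is ReLU, tanh, the logistic sigmoid, or the Heaviside function $H$ with $H(0)=1/2$. The prior is $\gamma=\gamma_{\rm sp}\otimes\gamma_{\rm c}$, where $\gamma_{\rm sp}$ is symmetric on $[-1,1]$ with variance $v>0$, and $\gamma_{\rm c}=\mathcal N(0,I_q)$.

This assumption is in force throughout. We speak of the *sign prior* when $\gamma_{\rm sp}$ is uniform on $\{-1,1\}$.

**Tasks:** A function $f^*=f_{\bar m}$ is *admissible* if $\mathrm{KL}(\bar m\|\gamma)\le1$. A task is the law $\nu$ of $(X,Y)$, where $X$ has an arbitrary law $P$ and $Y=f^*(X)+\varepsilon$. Here $f^*$ is admissible and $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$. The source and target samples are independent i.i.d. samples from the *same* task.

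**Pre-training:** With $\nu^s_{n_s}$ the source empirical measure, let $\hat m$ minimize
$$\mathcal V(m)=\mathrm R(m,\nu^s_{n_s})+\lambda\,\mathrm{KL}(m\|\gamma),\qquad\lambda=8n_s^{-1/2}.\tag{1}$$
This is the tuning $\beta_s^2=\sqrt{n_s}$ of Aminian et al. (2024), with a convenient constant. Write $\hat f=f_{\hat m}$, and let $\hat m_{\rm c}$ be the $w$-marginal of $\hat m$.

**Fine-tuning:** At width $N\ge1$, a *fine-tuner* observes the target sample and independent draws $W_1,\dots,W_N$ from $\hat m_{\rm c}$. At width $N=\infty$, it observes the target sample and $\hat m_{\rm c}$ itself. It may return any predictor $\tilde f$. In particular, it may retrain neurons or add new ones.

**Risks:** The excess risk of $\tilde f$ is $L=\|\tilde f-f^*\|_P^2$. Its mean is the weak transfer excess risk of Aminian et al. (2024). We study the dimension-free minimax values
$$\mathcal E^*=\sup_q\inf_{\tilde f}\sup_\nu\mathbb EL,\qquad \mathcal Q^*=\sup_q\inf_{\tilde f}\sup_\nu\ \inf\{t:\mathbb P(L\le t)\ge0.9\}.$$
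Both depend on $(n_s,n_t,N)$, and $\mathcal Q^*\le10\,\mathcal E^*$ by Markov's inequality.

**Remark 1.** Aminian et al. (2024) use priors with lighter than Gaussian tails. For Heaviside networks only the direction of $w$ matters, so our results for them hold for every rotation-invariant density $\gamma_{\rm c}$. The sign prior amounts to using $\operatorname{sign}(a)$ as the output weight under any symmetric density.

### 2.2 Related works

**Minimax transfer learning:** The lower bounds of Hanneke and Kpotufe (2019) and Kalan et al. (2020) let the learner use the source sample. They therefore cannot detect information lost by freezing. Tripuraneni et al. (2020) give upper bounds for shared representations, and Shabanzadeh et al. (2026) identify regimes where two-stage ridge regression is minimax optimal. The rate $n^{-1/2}$ for a single sample is familiar from convex aggregation (Tsybakov, 2003).

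**Frozen mean-field features:** Shang et al. (2026) show that the hidden-weight marginal concentrates near the hidden directions in Gaussian index models. Tahir et al. (2024) and Lauditi et al. (2025) compute the risk of particular fine-tuning rules. In the linear networks of Lauditi et al., unlimited source data add a rank-one spike to the kernel and improve the readout. That spike determines the source predictor up to sign, a linear analogue of part of Theorem 4.

**Harm from pre-training:** Springer et al. (2025) and Nwemadji et al. (2026) show that more pre-training can hurt specific fine-tuning dynamics. Our lower bounds apply to every algorithm and need no task mismatch. We know of no earlier minimax rate or width threshold for the observation model above.

## 3 The Frozen Layer Via Gibbs Potentials

This section describes the information in $\hat m_{\rm c}$. The proofs are in Appendix B.

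A *potential* is a finite sum $g(w)=\sum_xb_x\varphi(w\cdot x)$ over inputs $x$. Put
$$\Psi(t)=\int e^{at}\,\gamma_{\rm sp}(\mathrm da),\qquad\psi=\log\Psi,\qquad Z_g=\int\Psi(g)\,\mathrm d\gamma_{\rm c},\qquad m_g=Z_g^{-1}e^{ag(w)}\gamma .$$
The hidden-weight density of $m_g$ with respect to $\gamma_{\rm c}$, and the network of $m_g$, are
$$\rho_g=\frac{\Psi(g)}{Z_g},\qquad f_g(x)=\frac1{Z_g}\int\Psi'(g(w))\,\varphi(w\cdot x)\,\gamma_{\rm c}(\mathrm dw).\tag{2}$$

The first lemma is the usual Gibbs characterization (Mei et al., 2018; Hu et al., 2021). The second adapts the stability bound of Aminian et al. (2023, 2024) to our prior.

**Lemma 1.** *The unique minimizer of (1) is $m_{\hat g}$, where $\hat g(w)=\sum_{i\le n_s}b_i\varphi(w\cdot X_i)$. Given the inputs, the map from the source labels to $(b_i)$ is an odd diffeomorphism of $\mathbb R^{n_s}$.*

**Lemma 2.** *Every task satisfies $\mathbb E[Y^2\mid X]\le9$ and $\mathbb E\|\hat f-f^*\|_P^2\le Cn_s^{-1/2}$. Training in the same way on the target sample alone gives $\mathcal E^*\le Cn_t^{-1/2}$.*

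Since $\Psi$ is even and $\Psi'$ is odd, recovering $f_g$ from $\rho_g$ is a sign retrieval problem. The classical obstruction to sign retrieval is a family of functions with disjoint supports (Balan et al., 2006; Freeman et al., 2022). Our lower bounds make pre-training produce this obstruction. The next lemma shows that label noise works against it.

**Lemma 3.** *Let $\varphi$ be Heaviside or sigmoid. Put $\tau=\sum_ib_i$, and let $\bar\varphi(x)=\int\varphi(w\cdot x)\,\hat m_{\rm c}(\mathrm dw)$ be the mean activation.*

1. *The random variable $\tau$ has a density bounded by $2\sqrt{n_s}$.*
2. *Under the sign prior, $\hat f=\coth(\tau/2)\,\bar\varphi-1/\sinh\tau$.*
3. *Under every prior, $|\hat f-(2\bar\varphi-1)/\tau|\le|\tau|e^{|\tau|}/2$.*

Thus, under the sign prior, the pre-trained network is an affine function of the mean activation of its hidden layer.

## 4 Minimax Rates under KL-regularized Pre-training

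The proofs for this section are in Appendix C.

### 4.1 Lower bounds

**Theorem 1 (No gain from pre-training).** *Let $n_s\ge n_t^2$ and $N<\infty$. Then $\mathcal E^*\asymp\mathcal Q^*\asymp n_t^{-1/2}$ in each of the following cases:*

1. *$\varphi$ is Heaviside and $N\le c\,n_s/n_t$;*
2. *$\varphi$ is ReLU and $N\le c\,(n_sn_t)^{1/6}$;*
3. *$\varphi$ is tanh or sigmoid, and $n_s$ is sufficiently large in terms of $N$ and $n_t$.*

In the first case, pre-training approximates the potential $g=\kappa\operatorname{sign}(w\cdot s)$ for an unknown direction $s$. The network $f_g$ depends on $s$, while the hidden weights of $m_g$ have exactly the prior law. This potential is generated by two inputs $\pm s$, which are rare enough for the target sample to miss them.

The next bound reaches larger widths. Its proof uses two-dimensional inputs with a known law.

**Theorem 2 (Necessary width).** *Let $\varphi$ be Heaviside and $n_s\ge n_t^2$. Then*
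$$\mathcal Q^*\ge\frac c{n_t}\min\Big\{n_t^{1/3},\ \Big(\frac{n_sn_t}N\Big)^{1/5}\Big\}.$$

**Remark 2.** The proofs of Theorem 1(1) and Theorem 2 use only $0<\lambda\le8/n_t$. Weaker regularization in pre-training therefore does not remove the obstruction.

### 4.2 Upper bounds

Let $\bar\varphi_N(x)=N^{-1}\sum_i\varphi(W_i\cdot x)$, and $\bar\varphi_\infty=\bar\varphi$.

**Theorem 3 (Sufficient width).** *Let $\varphi$ be Heaviside or sigmoid.*

1. *Under the sign prior, least squares on the two features $(1,\bar\varphi_N)$, truncated to $[-3,3]$, gives*
$$\mathcal Q^*\le C\Big(\frac1{\sqrt{n_s}}+\frac1{n_t}+\frac{n_s}N\Big),\qquad\mathcal E^*\le C\Big(\frac1{\sqrt{n_s}}+\frac1{n_t}+\sqrt{\frac{n_s}N}\Big).$$
2. *Under every prior, if $2\le n_t\le n_s$ and $N\ge q\,n_sn_t^6$, some fine-tuner satisfies $\mathbb EL\le C(n_s^{-1/2}+n_t^{-1}\log n_s)$ for all tasks in dimension $q$.*

The second part shows that the linear dependence of the width on $n_s$ is not special to the sign prior.

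**Theorem 4 (Infinite width).** *Let $N=\infty$ and $n_s\ge n_t$. Under the sign prior, for each of the four activations,*
$$\mathcal E^*\asymp\mathcal Q^*\asymp n_s^{-1/2}+n_t^{-1}.$$
*The lower bound holds for every prior and every width. For ReLU and tanh, the upper bound also holds for every prior.*

### 4.3 Discussion

Table 1 collects the results for Heaviside networks. Its last row follows from Lemma 2 by averaging $N$ neurons sampled together with their output weights.

**Table 1.** Worst-case excess risk at confidence $0.9$ (Heaviside, sign prior, $n_s\ge n_t^2$, $n_t\to\infty$).

| Information transferred | Width | Best rate |
|---|---|---|
| None | – | $\Theta(n_t^{-1/2})$ |
| Hidden weights | $N\le cn_s/n_t$ | $\Theta(n_t^{-1/2})$ |
| Hidden weights | $N=o(n_sn_t)$ | $\omega(n_t^{-1})$ |
| Hidden weights | $n_sn_t\le N\le\infty$ | $\Theta(n_t^{-1})$ |
| Hidden and output weights | $N$ | $O(n_s^{-1/2}+N^{-1})$ |

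**Comparison to previous works:** The second stage of Aminian et al. (2024) uses a product measure, so its network is $\mathbb E[a]\,\bar\varphi(x)$. Their bound is stated in terms of product-measure comparators, whereas we compare with the true regression function. The optimal rule in Theorem 3(1) is close to theirs: it adds an intercept, removes the penalty on the slope, and truncates. These changes recover the performance of the full pre-trained network at a cost $O(1/n_t)$, provided the layer is wide enough.

## 5 Application

We apply the bounds to the choice of width. Both corollaries use the sign prior and follow by substitution in Theorems 1–4.

**Corollary 1 (Critical width).** *Let $\varphi$ be Heaviside. Along any sequence with $n_t\to\infty$ and $n_s\ge n_t^2$,*
$$\mathcal Q^*=O(1/n_t)\quad\text{if and only if}\quad N=\Omega(n_sn_t).$$

If the head is kept, $n_t$ neurons suffice for this accuracy. Without it, one needs of order $n_s$ times as many.

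**Corollary 2 (More source data can hurt).** *Let $\varphi$ be Heaviside or sigmoid, and let $N=n_t^4$. Then $\mathcal E^*\asymp n_t^{-1}$ when $n_s=n_t^2$, but $\mathcal E^*\asymp n_t^{-1/2}$ for all sufficiently large $n_s$. For Heaviside networks, $n_s\ge Cn_t^5$ suffices.*

For all four activations, Theorems 1 and 4 also show that the order of limits matters. Passing to infinite width before letting $n_s\to\infty$ gives the rate $n_t^{-1}$. Letting $n_s\to\infty$ at any finite width gives $n_t^{-1/2}$.

## 6 Conclusions and Future Works

The target term in the fine-tuning rate of Aminian et al. (2024) can be improved from $n_t^{-1/2}$ to exactly $n_t^{-1}$. Any improvement requires a width that grows with the source sample.

The critical width is sharp only for Heaviside networks with the sign prior, at fixed confidence. In expectation, our bounds place it between $n_sn_t$ and $n_sn_t^2$. We have not determined it for the other activations. We also model finite width by independent draws from the mean-field law, so the interacting $N$-particle system remains to be studied.

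## Appendix A. Technical Preliminaries

Since $a$ is symmetric and $|a|\le1$,
$$\Psi\ge1,\qquad|\Psi'|\le\Psi,\qquad|\Psi'''|\le\Psi''\le\Psi,\qquad0<\psi''\le1,\qquad vt\le\Psi'(t)\le te^t\quad(t\ge0).$$
For a potential $g=\sum_xb_x\varphi(w\cdot x)$ and any $m$ with finite divergence from $\gamma$,
$$\mathrm{KL}(m\|\gamma)-\mathrm{KL}(m_g\|\gamma)=\mathrm{KL}(m\|m_g)+\sum_xb_x(f_m-f_g)(x).\tag{3}$$
We use the Donsker–Varadhan inequality $\int F\,\mathrm dm\le\mathrm{KL}(m\|\mu)+\log\int e^F\mathrm d\mu$. Applied with reference measure $\mu'$ and $F=\log(\mathrm d\mu'/\mathrm d\mu)$, it gives
$$\mathrm{KL}(m\|\mu)\le2\,\mathrm{KL}(m\|\mu')+\chi^2(\mu'\|\mu).\tag{4}$$

We also use Theorem 1 of Mourtada et al. (2021), in the following form. Suppose $\mathbb E[Y^2\mid X]\le9$, and let $\mathcal F$ be the span of $d$ fixed features. Minimum-norm least squares on $n$ samples, truncated to $[-3,3]$, satisfies
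$$\mathbb EL\le\inf_{f\in\mathcal F}\|f-f^*\|_P^2+\frac{72d}{n+1}.\tag{5}$$
No condition on the law of the features is needed.

The last tool is a form of Fano's method.

**Lemma 4.** *Let $M\ge32$, and let $\nu_\sigma$, $\sigma\in\{-1,1\}^M$, be tasks. Suppose there are distinct inputs $x_1,\dots,x_M$, laws $\mu,\nu_0$ and a number $\delta>0$, none depending on $\sigma$, such that for every $\sigma$:*

- *(a) each $x_j$ has mass at least $1/(4M)$, and $\sigma_jf_\sigma^*(x_j)\ge\delta$;*
- *(b) $\nu_\sigma=(1-p)\nu'_\sigma+p\nu''_\sigma$, with $p\le1/(10n_t)$ and $n_t\mathrm{KL}(\nu'_\sigma\|\nu_0)\le M/100$;*
- *(c) with probability at least $0.8$, $N\,\mathrm{KL}(\hat m_{\rm c}\|\mu)\le M/100$.*

*Then $\mathcal Q^*\ge\delta^2/16$.*

*Proof.* Condition on the event in (c), and on all target points coming from $\nu'_\sigma$. This has probability at least $0.72$. By convexity, the conditional law of the observations has divergence at most $M/50$ from $\mu^{\otimes N}\otimes\nu_0^{\otimes n_t}$.

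Take $\sigma$ uniform, and estimate $\sigma_j$ by the sign of $\tilde f(x_j)$. Let $B$ be the event that fewer than $M/4$ signs are wrong. Under the reference law, $B$ has probability at most $e^{-M/8}$ by Hoeffding's inequality. By data processing, its average probability under the conditional laws is at most
$$\frac{M/50+\log2}{M/8}<\frac12 .$$
So for some $\sigma$, the complement of $B$ has unconditional probability at least $0.36$. On that event, (a) gives $L\ge\delta^2/16$. ∎

## Appendix B. Proofs and details from Section 3

In this appendix $n=n_s$ and $\phi_x(a,w)=a\varphi(w\cdot x)$.

**Proof of Lemma 1.** Let $A(b)=\log\int\exp(\sum_ib_i\phi_{X_i})\,\mathrm d\gamma$. This function is smooth, even and convex. If $g$ is the potential with coefficients $b$, then $\nabla A(b)=(f_g(X_i))_i$, and the Hessian $\Sigma(b)$ is the covariance matrix of $(\phi_{X_i})_i$ under $m_g$. By strong convexity, the equation
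$$(Y_i)_i=\nabla A(b)+\tfrac{\lambda n}2\,b\tag{6}$$
defines an odd diffeomorphism between labels and coefficients. Let $\hat g$ be the potential given by its solution. Expanding the square and using (3) and (6),
$$\mathcal V(m)-\mathcal V(m_{\hat g})=\frac1n\sum_i(f_m-f_{\hat g})(X_i)^2+\lambda\,\mathrm{KL}(m\|m_{\hat g}).\tag{7}$$
Hence $m_{\hat g}$ is the unique minimizer. ∎

**Proof of Lemma 2.** For all four activations, $\int e^{\phi_x^2/4}\mathrm d\gamma\le2$. The Donsker–Varadhan inequality gives
$$f_m(x)^2\le\int\phi_x^2\,\mathrm dm\le4\big(1+\mathrm{KL}(m\|\gamma)\big).\tag{8}$$
In particular $(f^*)^2\le8$, which proves the first claim.

Next we bound $K=\mathrm{KL}(\hat m\|\gamma)$. Put $G=n^{-1/2}\sum_i\varepsilon_i\phi_{X_i}$ and $\Lambda=\log\int e^{\pm G/2}\mathrm d\gamma\ge0$. The sign does not matter, because $a$ is symmetric. Integrating the noise and using convexity gives $\mathbb Ee^\Lambda\le2$. From $\mathcal V(\hat m)\le\mathcal V(\bar m)$ we get
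$$K\le1+\tfrac14\int G\,\mathrm d(\hat m-\bar m)\le1+\tfrac12(K+\Lambda)+\tfrac12(1+\Lambda).$$
Thus $K\le3+2\Lambda$ and $\mathbb EK^2\le C$.

Replace the first observation $Z_1$ by an independent copy $Z_1'$, obtaining $\hat m'$ and $K'$. Put $J=\mathrm{KL}(\hat m'\|\hat m)$ and $V=1+Y_1^2+Y_1'^2+K+K'$. Since $\int(\sqrt{\mathrm d\hat m}-\sqrt{\mathrm d\hat m'})^2\le J$, the Cauchy–Schwarz inequality and (8) give $|f_{\hat m}-f_{\hat m'}|\le C\sqrt{VJ}$. Therefore
$$|\ell(\hat m,z)-\ell(\hat m',z)|\le CV\sqrt J,\qquad z\in\{Z_1,Z_1'\}.$$
Adding (7) for the two samples gives $\lambda J\le CV\sqrt J/n$. The loss differences are therefore at most $CV^2/(\lambda n)$.

By the replace-one identity (Bousquet and Elisseeff, 2002), the expected generalization error equals $\mathbb E[\ell(\hat m,Z_1')-\ell(\hat m',Z_1')]$, which is at most $C/(\lambda n)$. The expected training risk is at most $\mathrm R(\bar m,\nu)+\lambda$. The expected excess risk is thus at most $\lambda+C/(\lambda n)\le Cn^{-1/2}$. ∎

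**Proof of Lemma 3.** Let $\bar\varepsilon\sim\mathcal N(0,1/n)$ be the average noise. Condition on the inputs and on $(\varepsilon_i-\bar\varepsilon)_i$, which are independent of $\bar\varepsilon$. We have $\|\Sigma\|_{\rm op}\le\operatorname{tr}\Sigma\le n$ and $\lambda\le8$, so (6) gives
$$\frac{\mathrm d\tau}{\mathrm d\bar\varepsilon}=\mathbf 1^\top\Big(\Sigma+\frac{\lambda n}2I\Big)^{-1}\mathbf 1\ge\frac15 .$$
The density of $\tau$ is therefore at most $5\sqrt{n/(2\pi)}\le2\sqrt n$.

Both activations satisfy $\varphi(t)+\varphi(-t)=1$, so $\hat g(-w)=\tau-\hat g(w)$. Substituting $w\mapsto-w$,
$$1-\bar\varphi(x)=\frac1{Z_{\hat g}}\int\Psi(\hat g(w)-\tau)\,\varphi(w\cdot x)\,\gamma_{\rm c}(\mathrm dw).$$
Under the sign prior $\Psi=\cosh$, and the right side equals $\bar\varphi(x)\cosh\tau-\hat f(x)\sinh\tau$. This proves part 2. Part 3 follows from the same display and the Taylor bound
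$$|\Psi(t)-\Psi(t-\tau)-\tau\Psi'(t)|\le\tfrac12\tau^2e^{|\tau|}\Psi(t).\qquad∎$$

## Appendix C. Proofs and details from Section 4

### C.1 Technical tools

**Lemma 5.** *Suppose $P$ is supported on $k$ atoms with masses $p_x$, and $\sum_x1/p_x\le n_s/40$. Let $g=\sum_xb_x\varphi(w\cdot x)$ be a sum over these atoms. Suppose $r_x=f^*(x)-f_g(x)$ satisfies $|r_x|\le1$, and put*
$$S=\frac{2k}{n_s}+\sum_xp_x\Big(r_x-\frac{\lambda b_x}{2p_x}\Big)^2 .$$
*With probability at least $0.8$, both $\|\hat f-f_g\|_P^2\le160S$ and $\lambda\,\mathrm{KL}(\hat m\|m_g)\le20S$.*

*Proof.* Let $\hat p_x$ be the empirical masses, let $\Delta=\hat f-f_g$, and put
$$\zeta_x=\frac1{n_s}\sum_i(Y_i-f_g(x))\mathbf 1\{X_i=x\}-\frac{\lambda b_x}2 .$$
By (3), the inequality $\mathcal V(\hat m)\le\mathcal V(m_g)$ reads
$$\sum_x\hat p_x\Delta(x)^2+\lambda\,\mathrm{KL}(\hat m\|m_g)\le2\sum_x\zeta_x\Delta(x).$$
The variable $\zeta_x$ has mean $p_xr_x-\lambda b_x/2$ and variance at most $2p_x/n_s$. So $\sum_x\zeta_x^2/p_x\le10S$ with probability at least $0.9$. By Chebyshev's inequality, all $\hat p_x\ge p_x/2$ with probability at least $1-4\sum_x(n_sp_x)^{-1}\ge0.9$. On both events,
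$$\tfrac12\|\Delta\|_P^2+\lambda\,\mathrm{KL}(\hat m\|m_g)\le2\sqrt{10S}\,\|\Delta\|_P,$$
which gives the two bounds. ∎

For Heaviside networks, define $Tu(x)=\int u(w)H(w\cdot x)\,\gamma_{\rm c}(\mathrm dw)$.

**Lemma 6.** *Let $\varphi=H$, and let $P$ have finite support. Let $g$ be a potential over its atoms with $|g|=\kappa\le1/4$ almost everywhere. Then $\rho_g=1$ and $f_g=\psi'(\kappa)\,T\operatorname{sign}(g)$. Moreover, whenever $\|u\|_\infty\le v/2$:*

1. *$f_g+Tu$ is admissible;*
2. *if $\hat f=f_g+Tu$ on the atoms, then $\mathrm{KL}(\hat m\|m_g)\le2\|u\|_2^2/v$.*

*Proof.* The first statement follows from (2). The density of $m_g$ with respect to $\gamma$ lies in $[1/2,3/2]$. Hence $m'=m_g+v^{-1}a\,u(w)\,\gamma$ is a probability measure with density at most $2$, and $f_{m'}=f_g+Tu$. This proves part 1.

In part 2, $\hat m$ and $m'$ have the same predictions on the atoms, so optimality gives $\mathrm{KL}(\hat m\|\gamma)\le\mathrm{KL}(m'\|\gamma)$. By (3),
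$$\mathrm{KL}(\hat m\|m_g)\le\mathrm{KL}(m'\|m_g)\le\chi^2(m'\|m_g)\le2\|u\|_2^2/v.\qquad∎$$

**Lemma 7.** *For every $n_s$, $n_t$ and $N\le\infty$, we have $\mathcal Q^*\ge c/n_t$.*

*Proof.* For a small constant $\kappa$, the potential $g=\kappa\varphi(w_1)$ gives an admissible $f_g$ with $c_0=f_g(e_1)>0$. Mixing $m_g$ with $\gamma$, and reflecting $a$, gives two tasks with $X=e_1$ and $f^*(e_1)=\pm\delta$, where $\delta=\min(c_0,1/2)/\sqrt{n_t}$.

Negating the source labels negates $\hat g$ and leaves $\hat m_{\rm c}$ unchanged. So $\hat m_{\rm c}$ has the same law under both tasks. The laws of the target samples are within total variation $1/2$, by Pinsker's inequality. For one of the tasks, therefore, $L\ge\delta^2$ with probability at least $1/4$. ∎

### C.2 Lower bound details and proofs

**Proof of Theorem 1.** The upper bound is in Lemma 2. For the lower bound we apply Lemma 4 with
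$$M=32\lceil\sqrt{n_t}\rceil,\qquad p=1/(10n_t),\qquad q=M+1 .$$
Let $e_0,\dots,e_M$ be the standard basis. Each task puts mass $1-p$ uniformly on *common* inputs, which do not depend on $\sigma$, and mass $p$ uniformly on *rare* inputs. We will arrange that
$$cM^{-1/2}\le\sigma_jf_\sigma^*(x_j),\qquad|f_\sigma^*|\le M^{-1/2}\ \text{ on the common inputs}.\tag{9}$$
Let $\nu_0$ have uniform common inputs and pure noise labels. Then (9) gives condition (a). It also gives (b), because $n_t/(2M)\le M/100$. Once (c) is checked, Lemma 4 yields $\mathcal Q^*\ge c/M\ge cn_t^{-1/2}$.

*Case 1: Heaviside.* Suppose $N\le c_1n_s/n_t$, with $c_1$ small. The common inputs are $\pm e_1,\dots,\pm e_M$, with $x_j=e_j$. The rare inputs are $\pm s$. We set
$$s=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt M}\sum_j\sigma_je_j\Big),\qquad g=\kappa\big(H(w\cdot s)-H(-w\cdot s)\big),\qquad\kappa=\frac v{640}.$$
For unit vectors $x,y$, rotation invariance gives
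$$T[\operatorname{sign}(w\cdot y)](x)=\pi^{-1}\arcsin(x\cdot y).\tag{10}$$
Let $f^*_\sigma=f_g+Tu_0$, where $u_0=4\lambda\kappa p^{-1}\operatorname{sign}(w_0)$. Since $\lambda\le8/n_t$, we have $\|u_0\|_\infty\le v/2$, so $f^*_\sigma$ is admissible by Lemma 6. By (10),
$$f_\sigma^*(\pm e_j)=\pm\sigma_j\psi'(\kappa)\,\pi^{-1}\arcsin\big((2M)^{-1/2}\big),$$
which proves (9).

Also $r_{\pm e_j}=0$ and $r_{\pm s}=\pm\lambda\kappa/p$. Thus $r_x=\lambda b_x/(2p_x)$ at every atom. Moreover $\sum_x1/p_x\le Cn_t\le Cc_1n_s$, so Lemma 5 applies. With probability at least $0.8$, the difference $\Delta=\hat f-f_g$ satisfies $\|\Delta\|_P^2\le CM/n_s$.

The sum $d=\Delta(x)+\Delta(-x)$ does not depend on $x$, because $H(t)+H(-t)=1$. Put $\Delta_0=\Delta-d/2$. By (10), $\Delta=Tu$ on the atoms, where
$$u=d+2\sum_j\Delta_0(e_j)\operatorname{sign}(w_j)+z\operatorname{sign}(w_0),$$
$$z=4\Delta_0(s)-\frac8\pi\arcsin\big((2M)^{-1/2}\big)\sum_j\sigma_j\Delta_0(e_j).$$
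We have
$$\|\Delta\|_P^2=\frac{d^2}4+\frac{1-p}M\sum_j\Delta_0(e_j)^2+p\,\Delta_0(s)^2 .$$
By the Cauchy–Schwarz inequality,
$$\|u\|_\infty^2\le C(M^2+p^{-1})\|\Delta\|_P^2\le Cn_tM/n_s .$$
The right side is at most $C\sqrt{c_1}$, since $n_s\ge n_t^2$ and $n_s\ge n_t/c_1$. For small $c_1$, Lemma 6 gives
$$N\,\mathrm{KL}(\hat m_{\rm c}\|\gamma_{\rm c})\le N\,\mathrm{KL}(\hat m\|m_g)\le CNn_tM/n_s\le M/100 .$$
This is (c).

*Setup for Cases 2 and 3.* Now let $s=M^{-1/2}\sum_j\sigma_je_j$ and $U=w\cdot s$. We take a potential $g$ over $l$ rare inputs, and set $f_\sigma^*=f_g$. If $n_s\ge Cl^2n_t$, then Lemma 5 and (4) give, with probability at least $0.8$,
$$\mathrm{KL}(\hat m_{\rm c}\|\mu)\le\chi^2(\rho_g\gamma_{\rm c}\|\mu)+\frac C{\sqrt{n_s}}\Big(M+l+l\,n_t\sum_xb_x^2\Big).\tag{11}$$

*Case 2: ReLU.* Suppose $N\le c_1(n_sn_t)^{1/6}$. Let $\eta=n_t^{1/3}n_s^{-1/6}\le1$, let $\kappa\le1$ be a small constant, and put
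$$g=\frac\kappa{2\eta}\big(|U+\eta w_0|-|U-\eta w_0|\big)=\kappa\operatorname{sign}(Uw_0)\min\{|w_0|,|U|/\eta\}.$$
This is a potential over the four inputs $\pm(s\pm\eta e_0)/2$, with $|b_x|=\kappa/\eta$. The function $f_g$ is admissible, since $\mathrm{KL}(m_g\|\gamma)\le\int g\Psi'(g)\,\mathrm d\gamma_{\rm c}\le C\kappa^2$.

The common inputs are $x_j=(e_0+e_j)/\sqrt2$. Write $[t]_h$ for $t$ clipped to $[-h,h]$. Since $g$ is even in $w$ and odd in $w_0$,
$$f_g(x_j)=\frac{\mathbb E_w\big[\Psi'(g)(|w_j+w_0|-|w_j-w_0|)\big]}{4\sqrt2\,Z_g}=\frac{\mathbb E_w\big[\Psi'(|g|)\operatorname{sign}(U)\,[w_j]_{|w_0|}\big]}{2\sqrt2\,Z_g},$$
where $w\sim\gamma_{\rm c}$ and $1\le Z_g\le C$.

Given $(U,w_0)$, the variable $w_j$ is Gaussian with mean $\sigma_jU/\sqrt M$ and variance $1-1/M$. The conditional mean of $[w_j]_{|w_0|}$ is an odd, increasing, 1-Lipschitz function of this mean. On the event $1\le|U|,|w_0|\le2$, its absolute value is at least $c/\sqrt M$, and $|g|\ge\kappa$. Hence
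$$c\kappa M^{-1/2}\le\sigma_jf_g(x_j)\le C\kappa M^{-1/2},$$
which gives (9) for small $\kappa$.

Take $\mu\propto\Psi(\kappa w_0)\gamma_{\rm c}$, which does not depend on $\sigma$. The ratio $h=\Psi(g)/\Psi(\kappa w_0)$ is at most $1$. It equals $1$ outside $\{|U|<\eta|w_0|\}$, a set of $\mu$-measure at most $C\eta$. Also $\int h\,\mathrm d\mu\ge c$. Therefore
$$\chi^2(\rho_g\gamma_{\rm c}\|\mu)\le\Big(\int h\,\mathrm d\mu\Big)^{-1}-1\le C\eta .$$
The hypotheses give $1\le c_1n_s^{1/4}$, so $n_t/n_s\le c_1^2$ and (11) applies. Its right side is at most $C\eta+Cn_t/(\eta^2\sqrt{n_s})\le C\eta$. Since $N\eta\le c_1\sqrt{n_t}$, condition (c) holds for small $c_1$.

*Case 3: tanh and sigmoid.* Here $\varphi(t)-\varphi(-t)$ equals $2\tanh t$ or $\tanh(t/2)$. So $\tanh(tU)$ is a potential whenever $0<t\le1/2$.

We claim that the uniformly closed span of the functions $u\mapsto\tanh(tu)$, $0<t\le1/2$, contains $u\mapsto\tanh(tu)$ for every $t>0$. Let a finite signed measure $\omega$ on $[-\infty,\infty]$ annihilate the span. The function $t\mapsto\int\tanh(tu)\,\omega(\mathrm du)$ is holomorphic on $|\arg t|<\pi/4$, where the integrand is uniformly bounded. It vanishes on $(0,1/2]$, hence on the whole sector. The claim follows from the Hahn–Banach theorem.

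Consequently there are odd functions $G_i$ such that $g_i=G_i(U)$ is a potential, $|G_i|\le2\kappa$, and $G_i\to\kappa\operatorname{sign}$ pointwise. Each $f_{g_i}$ is admissible if $\kappa\le1/2$. Take common inputs $x_j=e_j$ and $\mu=\gamma_{\rm c}$. By dominated convergence, $\chi^2(\rho_{g_i}\gamma_{\rm c}\|\gamma_{\rm c})\to0$, and
$$\sigma_jf_{g_i}(e_j)\to\psi'(\kappa)\,\mathbb E\Big[\varphi(\xi)\Big(2\Phi\big(\xi/\sqrt{M-1}\big)-1\Big)\Big].$$
Here $\xi$ is standard Gaussian, with distribution function $\Phi$. These quantities do not depend on $\sigma$ or $j$. The limit is of order $\kappa/\sqrt M$, because the odd part of $\varphi$ has the sign of its argument and $|2\Phi(t)-1|\asymp\min(|t|,1)$.

Fix a small constant $\kappa$. Then fix $i$ so large that (9) holds and the first term of (11) is at most $M/(200N)$. This fixes $l$ and the coefficients $b_x$. The second term tends to zero as $n_s\to\infty$, which gives (c). ∎

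**Proof of Theorem 2.** For a small constant $c_1\le1$, set
$$M=\Big\lfloor c_1\min\big\{n_t^{1/3},(n_sn_t/N)^{1/5}\big\}\Big\rfloor,\qquad\kappa^2=\frac{M^3}{50n_t}.$$
By Lemma 7, we may assume that $M$ exceeds any fixed constant. Note that $\kappa\le1/4$, $\lambda\le8/M^3$ and $n_s\ge M^3n_t\ge M^6$.

*Step 1: the inputs.* Let $q=2$ and $\vartheta=\pi/(2M)$. For $j\in\mathbb Z/4M\mathbb Z$, let $x_j$ be the unit vector for which $H_j(w)=H(w\cdot x_j)$ is almost everywhere the indicator of $\arg w\in(j\vartheta,j\vartheta+\pi)$. Let $P$ be uniform on these inputs. The function $E_j=H_j-H_{j+1}$ equals $1$ on the sector $(j\vartheta,(j+1)\vartheta)$, equals $-1$ on the opposite sector, and vanishes elsewhere.

Suppose a function $\Delta$ on the inputs has constant sum $d=\Delta(x)+\Delta(-x)$. Then $\Delta=Tu$, where
$$u=d+2M\sum_{j=0}^{2M-1}\big(\Delta(x_j)-\Delta(x_{j+1})\big)E_j,\qquad\|u\|_2\le5M\|\Delta\|_P,\qquad\|u\|_\infty\le5M\max|\Delta|.\tag{12}$$
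Indeed, $Tu$ and $\Delta$ have the same consecutive differences and the same antipodal sums.

*Step 2: the tasks.* Put
$$g=\kappa\sum_{i=1}^M\sigma_i(E_{2i-1}-E_{2i-2}).$$
Then $|g|=\kappa$ almost everywhere. By Lemma 6, $f_g(\pm x_{2i-1})=\pm\sigma_i\psi'(\kappa)/(2M)$, and $f_g$ vanishes at inputs of even index.

Writing $E_j=(E_j-E_{j+2M})/2$ represents $g$ with coefficients satisfying $b_{-x}=-b_x$, $|b_x|\le\kappa$ and $b_{x_{2i-1}}=\kappa\sigma_i$. Let $r_x=\lambda b_x/(2p_x)=2M\lambda b_x$, so that $|r_x|\le16\kappa/M^2$. By (12) and Lemma 6, some admissible $f_\sigma^*$ equals $f_g+r$ on the inputs.

Condition (a) of Lemma 4 holds at the inputs $x_{2i-1}$, with $\delta=\psi'(\kappa)/(2M)$. Also $|f_\sigma^*|\le\kappa/M$ on the inputs, and $n_t\kappa^2/(2M^2)=M/100$. So (b) holds with $p=0$ and pure noise labels under $\nu_0$.

*Step 3: the joint law.* By Lemma 5 and (12), with probability at least $0.8$ we have $\hat f-f_g=Tu$ on the inputs, with $\|u\|_2^2\le CM^3/n_s$. Any function that is constant on the $4M$ sectors satisfies $\|\cdot\|_\infty^2\le4M\|\cdot\|_2^2$. Thus $\|u\|_\infty\le C/M$, and Lemma 6 gives
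$$D:=\mathrm{KL}(\hat m\|m_g)\le CM^3/n_s\le C/M^3 .$$

*Step 4: the marginal.* Marginalizing gains a further factor $\kappa^2$. By Pinsker's inequality, each sector has $\hat m_{\rm c}$-mass at least $1/(4M)-\sqrt{D/2}\ge1/(8M)$. The conditional means of $a$ under $\hat m$ and $m_g$ are $\psi'(\hat g)$ and $\psi'(g)$, and both are constant on sectors. The chain rule and Pinsker's inequality give
$$D\ge\frac12\int\big(\psi'(\hat g)-\psi'(g)\big)^2\mathrm d\hat m_{\rm c}\ge\frac14\|\psi'(\hat g)-\psi'(g)\|_2^2 .$$
In particular $\|\psi'(\hat g)-\psi'(g)\|_\infty\le C/M$, which forces $|\hat g|\le1$. Since $\psi''\ge c$ on $[-1,1]$,
$$\|\hat g-g\|_2^2\le CM^3/n_s,\qquad\|\hat g-g\|_\infty^2\le CM^4/n_s\le C\kappa^2/M^2\le\kappa^2 .$$
Thus $|\hat g|\le2\kappa$, and $|\Psi(\hat g)-\Psi(\kappa)|\le C\kappa|\hat g-g|$. As $Z_{\hat g}\ge1$,
$$\mathrm{KL}(\hat m_{\rm c}\|\gamma_{\rm c})\le\chi^2(\hat m_{\rm c}\|\gamma_{\rm c})\le\|\Psi(\hat g)-\Psi(\kappa)\|_2^2\le\frac{CM^6}{n_sn_t}.$$
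Multiplying by $N$ gives at most $Cc_1^5M$, so (c) holds for small $c_1$. Lemma 4 yields $\mathcal Q^*\ge c\kappa^2/M^2\ge cM/n_t$. ∎

### C.3 Upper bound details and proofs

**Proof of Theorem 3(1).** Given the source sample, $\bar\varphi_N(x)$ has mean $\bar\varphi(x)$ and variance at most $1/(4N)$. Apply (5) conditionally on the hidden weights. As comparator, take the affine function in Lemma 3(2), with $\bar\varphi_N$ in place of $\bar\varphi$. Since $\coth^2t\le1+t^{-2}$,
$$\mathbb E[L\mid\text{source}]\le\|\hat f-f^*\|_P^2+\frac1{4N}+\frac1{N\tau^2}+\frac{144}{n_t}.$$
By Lemma 3(1), $|\tau|\ge1/(80\sqrt{n_s})$ with probability at least $0.95$. Lemma 2 and Markov's inequality on this event give the bound on $\mathcal Q^*$. For the bound on $\mathcal E^*$, use $L\le16$ and
$$\mathbb E\min\Big\{1,\frac1{N\tau^2}\Big\}\le2\sqrt{n_s}\int_{\mathbb R}\min\Big\{1,\frac1{Nt^2}\Big\}\mathrm dt=8\sqrt{\frac{n_s}N}.\tag{13}$$
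∎

**Proof of Theorem 3(2).** We may assume $N<\infty$. Put $B=\sqrt{n_s}$ and $\eta=1/n_t$. Let $\mathcal G$ be the set of potentials with $\sum_x|b_x|\le B$, and let $\tau_g$ denote the constant $g(w)+g(-w)$. By (6),
$$\sum_i|b_i|\le\frac B4\Big(2+\frac1{n_s}\sum_i|\varepsilon_i|\Big).$$
So $\hat g\in\mathcal G$, except with probability at most $1/n_s$.

*Step 1: estimating the marginal.* Choose $\tilde g$ to maximize the average log-likelihood of the $W_i$, within $1/N$, over a countable $L^1$-dense subset of $\mathcal G$. We have $\log\rho_g=\psi(g)-\log Z_g$, where $\psi$ is 1-Lipschitz and $\psi(0)=0$.

Each function $w\mapsto\varphi(w\cdot x)$ is a mixture of indicators of affine half-spaces. These indicators have Rademacher complexity at most $C\sqrt{q/N}$ (Vershynin, 2018, Section 8.3). When $\hat g\in\mathcal G$, symmetrization and contraction therefore give
$$\mathbb E\big[\mathrm{KL}(\hat m_{\rm c}\|\rho_{\tilde g}\gamma_{\rm c})\mid\text{source}\big]\le CB\sqrt{q/N}\le Cn_t^{-3}.$$
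By the Pinsker and Markov inequalities, outside an event of probability $C/n_t$ we have both $\hat g\in\mathcal G$ and $\|\rho_{\hat g}-\rho_{\tilde g}\|_1\le\eta$.

*Step 2: a stability estimate.* Suppose $g,h\in\mathcal G$ satisfy $\|\rho_g-\rho_h\|_1\le2\eta$, $|\tau_g-\tau_h|\le\eta$ and $|\log(Z_g/Z_h)|\le\eta$. We claim that
$$\sup_x|f_g(x)-f_h(x)|\le C\eta/\min\{1,|\tau_g|\}.\tag{14}$$
Put $h'=h+(\tau_g-\tau_h)/2$, so that $\tau_{h'}=\tau_g$. This changes each of $\Psi(h)$ and $\Psi'(h)$ by at most $\eta\Psi(h)$. Hence $\|\Psi(g)-\Psi(h')\|_1\le C\eta Z_g$.

The function $F(t)=\Psi(t)-\Psi(t-\tau_g)$ is monotone. Since $|\Psi'''|\le\Psi''$, it satisfies $|F'|\ge(1-e^{-|\tau_g|})\Psi''$. Also $F(g(w))=\Psi(g(w))-\Psi(g(-w))$, and likewise for $h'$. Thus
$$(1-e^{-|\tau_g|})\,\|\Psi'(g)-\Psi'(h')\|_1\le\|F(g)-F(h')\|_1\le C\eta Z_g .$$
Now (14) follows from (2).

*Step 3: a finite list.* Among the $g\in\mathcal G$ with $\|\rho_g-\rho_{\tilde g}\|_1\le\eta$, keep one for each occupied cell of an $\eta$-grid for $(\tau_g,\log Z_g)\in[-B,B]^2$. This gives $J\le Cn_sn_t^2$ networks. Off the exceptional event, if $|\tau|\ge n_t^{-1/2}$, one of them is uniformly within $Cn_t^{-1/2}$ of $\hat f$, by (14).

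Select $\check f$ from the list by least squares on $n=\lfloor n_t/2\rfloor$ target points. For a listed $f$, put $D_f=(Y-f(X))^2-\varepsilon^2$. Since $|f-f^*|\le2$,
$$\mathbb Ee^{-D_f/4}=\mathbb Ee^{-(f-f^*)^2(X)/8}\le e^{-\|f-f^*\|_P^2/16}.$$
Summing over the list and using Jensen's inequality gives, conditionally on the list,
$$\mathbb E\|\check f-f^*\|_P^2\le4\min_f\|f-f^*\|_P^2+16n^{-1}\log J .$$

*Step 4: the final regression.* Apply (5) to the features $(1,\bar\varphi_N,\check f)$ on the remaining target points. If $|\tau|\ge n_t^{-1/2}$, use $\check f$ as comparator. Otherwise use $(2\bar\varphi_N-1)/\tau$. By Lemma 3(3), its expected squared error given the source sample is at most
$$2\|\hat f-f^*\|_P^2+C/n_t+1/(N\tau^2).$$
In all cases, including the exceptional event, the zero comparator has error at most $1$. Lemma 2 and (13) complete the proof. ∎

**Proof of Theorem 4.** *Lower bound.* Lemma 7 gives the term $n_t^{-1}$. For the other term, take the functions $f_g$ from the proof of Theorem 1, with $M=32\lceil\sqrt{n_s+n_t}\rceil$, and use only the common inputs. They are admissible and satisfy (9). Reveal both samples to the learner, who can then simulate the frozen layer. Lemma 4, applied to the pooled sample with no hidden weights, gives $\mathcal Q^*\ge c(n_s+n_t)^{-1/2}$.

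*Upper bound.* Theorem 3(1) covers Heaviside and sigmoid. For ReLU and tanh, $\hat g$ is continuous and $\hat g(0)=0$. The marginal therefore determines $Z_{\hat g}=1/\rho_{\hat g}(0)$, and hence $|\hat g|$. We show that almost surely at most four potentials $h$ satisfy $|h|=|\hat g|$.

For tanh, $(h-\hat g)(h+\hat g)=0$ and both factors are real analytic, so $h=\pm\hat g$.

For ReLU, write $2\hat g=e+l$, where $e$ is even and $l(w)=\sum_ib_i\,w\cdot X_i$ is linear. If all source inputs vanish, then $h=\hat g=0$. Otherwise $l\ne0$ almost surely, because $(b_i)$ has a density by Lemma 1. Write $2h=e'+l'$ in the same way. Comparing the values at $w$ and $-w$ gives
$$e'l'=el,\qquad e'^2+l'^2=e^2+l^2 .$$
Thus $l'^2\in\{l^2,e^2\}$ at every point. If $l'\ne\pm l$, then $l'^2=e^2$ on a dense set, hence everywhere, and this fixes $l'$ up to sign. A nonzero $l'$ determines $e'=el/l'$ by continuity. If $l'=0$, then $e=0$ and $e'=\pm|l|$. In every case there are at most four potentials.

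These potentials can be enumerated measurably, by the Lusin–Novikov theorem for Borel sets with countable sections. Apply (5) to their networks, one of which is $\hat f$. Together with Lemma 2, this gives $\mathcal E^*\le C(n_s^{-1/2}+n_t^{-1})$. ∎
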